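# The Worst-Case Power of Controlled Training Data Detection Near Stationary Points with High-Dimensional Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs can control the false discovery rate (FDR) of training data detection, but the existing power analysis assumes that training texts score better than their knockoffs. We derive power from optimization instead, for arbitrary losses, architectures and optimizers. We assume independent texts, exact knockoffs, and candidates that form a random $\rho$-fraction of a corpus of $O(N)$ texts, $N$ of which were used for training. Gradients are bounded, and rewording moves them by a constant amount, in effective dimension $D$. Let $r<1$ bound the squared norm of the total training gradient, in units of its noise floor. We give a detector with finite-sample FDR control. When $D\gg N/\rho$, its asymptotic power is at least $\rho(1-r)$, up to an arbitrarily small loss. The bound rises to $1-r$ under a capacity condition that limits the model's bits per training text. Under a growth condition on $\rho$, no detector with FDR level $q$ beats either bound by more than $2q$ in the worst case. Under the same condition, if $\rho\le1/2$ and $D\ll N/\rho$, the worst-case power is asymptotically at most $2q$, even at exact stationary points.

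## 1 Introduction

An auditor who lists texts as training data of a large language model (LLM) needs two guarantees. Few listed texts should be wrong, and most of the training texts under examination should be listed. Hu et al. (2025) proposed knockoff inference for this task. Their detector, KTD, compares the gradient norm of each text with the gradient norms of its paraphrases.

The second guarantee is the harder one. The power analysis of KTD starts from the assumption that training texts have smaller gradients than their knockoffs on average. Whether training produces a detectable difference is left open. Results that do prove detectability concern special learners, such as empirical means. For a general network, the parameters depend on the training texts in an unknown way, so the gradients of those texts have no usable distribution.

We show that no such distribution is needed. Training drives the *sum* of the per-text gradients toward zero. For a model that has not seen the texts, the expected squared norm of this sum is at least the sum of the gradient variances, which we call the noise floor. Suppose training has brought the squared norm down to a fraction $r$ of the floor. Under the sampling, dimension and capacity conditions of Section 4.2, essentially at most a fraction $r$ of the training candidates can then escape detection.

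Our contributions are the following.

1. We propose the **G**radient-balance **K**nockoff **D**etector (GKD), which compares gradients across candidates. With independent texts and exact knockoffs, it controls the FDR in finite samples and needs no labeled texts (Proposition 1).
2. For randomly sampled candidates and bounded, nondegenerate gradients of effective dimension $D\gg N/\rho$, we prove power essentially $\rho(1-r)$. With a capacity condition we prove power essentially $1-r$ (Theorems 1 and 2). Neither result uses convexity, stability or accuracy of the learner.
3. When $\rho^2\min(N,D)\gg\log N$, we show that both values are the exact worst-case power of any detector as $q\to0$. For $\rho\le1/2$, the order $N/\rho$ of the dimension is also necessary (Theorem 3).

## 2 Related Work

### 2.1 Training Data Leakage in LLMs

Zhang et al. (2024) argue that membership scores are not evidence unless their null distribution can be sampled. Liu et al. (2025) and Niu et al. (2026) obtain FDR control by calibrating on verified non-training texts. To our knowledge, this literature does not derive power from the training process.

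The theory of tracing does so for particular problems. Dwork et al. (2015) trace approximate means of product distributions. For the mean of $N$ Gaussian vectors, Haghifam et al. (2025) show that an attacker with $k$ reference samples needs dimension of order at least $N+N^2/k$. Our threshold $N/\rho$ has this order at $k=\rho N$, but it holds for arbitrary losses. Attias et al. (2024) construct convex problems on which every accurate learner is traceable. They fix the problem and constrain accuracy, whereas we allow any loss and constrain the gradients.

The closest attacks exploit stationarity. Balle et al. (2022) reconstruct one record of a generalized linear model given all the others. Haim et al. (2022) reconstruct data from the optimality conditions of homogeneous networks. Smorodinsky et al. (2024) prove membership inference from those conditions for nearly orthogonal inputs. Golbari et al. (2025) fit the weights by candidate gradients, and Zhu et al. (2026) compare gradients with those of confirmed training samples. Both of these methods are empirical. The comparison of a training gradient with its noise floor appears as a stopping rule in Mahsereci et al. (2017).

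### 2.2 Knockoffs

We use the filter of Barber & Candès (2015) and the principle of Candès et al. (2018) that a score may be fitted to the data if the fit is invariant to swaps.

From KTD we take paraphrase knockoffs, gradient features and averaging over draws. We use the average only as a center, because a score minus an average of knockoff scores need not be symmetric. For example, with independent Bernoulli($p$) scores and two knockoffs, this difference equals $1$ with probability $p(1-p)^2$ and $-1$ with probability $p^2(1-p)$. We do not rely on the theorems of Hu et al. (2025).

**Table 1:** Guarantees, each under its own assumptions.

| Property | KTD | Calibration | Tracing of means | GKD |
|---|---|---|---|---|
| Finite-sample FDR control | with one draw | ✓ | not addressed | ✓ |
| Applies to general models | ✓ | ✓ | ✗ | ✓ |
| Power derived from training | ✗ | ✗ | ✓ | ✓ |
| Matching impossibility result | ✗ | ✗ | ✓ | ✓ |

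## 3 Background

**Notation.** Norms are Euclidean, and $[L]=\{1,\dots,L\}$. Limits are taken as $N\to\infty$, and $x\ll y$ means $x/y\to0$.

**Problem Definition.** A corpus consists of texts $X_i$, $i\in\mathcal C$. A model $\theta$ is trained on the texts in an unknown set $\mathcal T\subset\mathcal C$ of size $N$. The auditor holds the candidates $\mathcal D_{\rm total}\subset\mathcal C$. These split into $\mathcal D_{\rm train}=\mathcal D_{\rm total}\cap\mathcal T$ and $\mathcal D_{\text{non-train}}=\mathcal D_{\rm total}\setminus\mathcal T$. For a reported set $\hat{\mathcal S}\subset\mathcal D_{\rm total}$,

$$
\mathrm{Power}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm train}|}{|\mathcal D_{\rm train}|\vee1},\qquad
\mathrm{FDR}=\mathbb E\frac{|\hat{\mathcal S}\cap\mathcal D_{\text{non-train}}|}{|\hat{\mathcal S}|\vee1}.
$$

**Gradients.** Let $g_\theta(x)$ be the gradient of the loss on text $x$, or any affine image of it determined by $\theta$. The auditor may therefore select layers, precondition, or include a known regularizer. Write

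$$
g_i=g_\theta(X_i),\qquad e=\sum_{i\in\mathcal T}g_i .
$$

The auditor does not observe $e$. For the gradient of the training objective and its linear images, $e=0$ at a stationary point.

## 4 Methodology

### 4.1 GKD: A Knockoff Framework Based on Gradient Balance

**Motivation.** If $e=0$, each training gradient is the negative of the sum of the others. A random $\rho$-fraction of that sum has norm of order $\sqrt{\rho N}$, and its expected inner product with the training gradient has order $\rho$. This suggests a squared correlation of order $\rho/N$, against $1/D$ for a knockoff. To turn this into a detector, we must handle unknown membership, a nonzero $e$, and arbitrary dependence among the training gradients.

#### 4.1.1 Knockoff Generation

We regard the meaning of text $i$ as fixed and its wording as random, with law $P_i$.

**Assumption 1.** The texts $X_i\sim P_i$ are independent. The set $\mathcal T$ is fixed, and $\theta$ is any function of $(X_i)_{i\in\mathcal T}$ and an independent seed. The candidate set is independent of the texts and the seed. Knockoffs of text $i$ are fresh independent draws from $P_i$.

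For each candidate $j$, draw $\tilde X_j,\tilde X_j^{(1)},\dots,\tilde X_j^{(m)}$ and set

$$
c_j=\frac1m\sum_{l=1}^m g_\theta(\tilde X_j^{(l)}),\qquad u_j=g_j-c_j,\qquad \tilde u_j=g_\theta(\tilde X_j)-c_j .
$$

#### 4.1.2 Knockoff Statistic Calculation

The detector has parameters $a>0$, $T>0$ and $L\ge2$. Assign each candidate independently to a uniform fold $f\in[L]$. Let $E_f$ be the span of $g_i$, $g_\theta(\tilde X_i)$ and $c_i$ over the candidates $i$ outside fold $f$. Define

$$
\mathcal M_f=\{M\succeq0:\ \operatorname{tr}M\le1,\ \operatorname{range}M\subset E_f\}.
$$

Call a vector $u$ *typical for $j$* if $\|u\|>a$ and $\langle u,u+c_j\rangle>a\|u\|$. The score is

$$
z_j(u;M)=\begin{cases}\min\{1,\ u^\top Mu/T\},&u\text{ typical for }j,\\ 1,&\text{otherwise.}\end{cases}
$$

The first case measures correlation with other candidates. The second includes every gradient of norm at most $a$, which is the signal used by KTD.

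For each fold, solve the concave maximization

$$
M_f\in\arg\max_{M\in\mathcal M_f}\ \sum_{j\text{ in fold }f}\big[z_j(u_j;M)+z_j(\tilde u_j;M)\big],\tag{1}
$$

and take the maximizer of least Frobenius norm. Problem (1) is a semidefinite program in a matrix of order at most $3|\mathcal D_{\rm total}|$. For $j$ in fold $f$, set

$$
W_j=z_j(u_j;M_f)-z_j(\tilde u_j;M_f).
$$

Let $\hat t$ be the least $t$ among the nonzero values $|W_j|$ such that

$$
\frac{1+|\{j:W_j\le-t\}|}{|\{j:W_j\ge t\}|\vee1}\le q.\tag{2}
$$

Report $\hat{\mathcal S}=\{j:W_j\ge\hat t\}$, or the empty set if there is no such $t$.

**Proposition 1.** *Under Assumption 1, GKD has $\mathrm{FDR}\le q$ for all $m,a,T,L$.*

### 4.2 The Asymptotic Optimality of GKD

The next assumption models the dilution experiment of Hu et al. (2025, Appendix C), in which only part of the training set is examined.

**Assumption 2.** There is a constant $C$ with $|\mathcal C|\le CN$. Each text is a candidate independently with probability $\rho=\rho_N\in(0,1]$, and $k:=\rho N\to\infty$.

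For a given $\theta$, let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $g_\theta$ under $P_i$.

**Assumption 3.** There are constants $\kappa\in(0,1]$ and $r\in[0,1)$, and sequences $D$ and $\eta\to0$, such that the following hold with probability tending to one.

1. *Boundedness:* $\|g_\theta\|\le1$ on the support of every $P_i$.
2. *Dimension:* $|\mathcal C|^{-1}\sum_{i\in\mathcal C}\Sigma_i\preceq I/D$.
3. *Nondegeneracy:*
$$|\mathcal C|^{-1}\sum_{i\in\mathcal C}P_i\big(\|g_\theta-\mu_i\|^2<\kappa-\eta\ \text{ or }\ |\langle g_\theta-\mu_i,\mu_i\rangle|>\eta\big)\le\eta .$$
4. *Optimization:* $\|e\|^2\le(r+\eta)\kappa N$.

**Remark 1.** Parts 2 and 3 describe the gradients of fresh paraphrases. Apart from boundedness, the only condition on the gradients of the actual training texts is the single inequality in part 4. If $\theta$ were independent of the texts, part 3 would give $\mathbb E[\|e\|^2\mid\theta]\ge(\kappa-o(1))N$. This is why we call $\kappa N$ the noise floor.

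In the next two theorems, $q\in(0,1)$, $a\in(0,\sqrt\kappa)$ and $L\ge2$ are fixed, and

$$
m\to\infty,\qquad m\le N,\qquad 1/D\ll T\ll\rho/N.\tag{3}
$$

Such a $T$ exists exactly when $D\gg N/\rho$. The number of draws $m$ may grow arbitrarily slowly.

**Theorem 1.** *Under Assumptions 1–3 and (3), GKD satisfies*

$$
\mathrm{Power}\ge\Big(1-\frac1L\Big)\,\rho\,\Big(1-\frac{r\kappa}{a^2}\Big)-o(1).
$$

The factor $\rho$ has a concrete cause. A model may arrange for training gradients to cancel in pairs, so that a text is exposed only when its partner is also a candidate. Such an arrangement takes many bits to specify, and the next assumption excludes it.

**Assumption 4.** The model takes values in a fixed set of size at most $\exp(B)$. For every fixed $\gamma>0$ there is a sequence $h\gg B/N+\log N$ such that, with probability tending to one,

$$
\max_{i\in\mathcal T}\ \sup_{\|w\|\le1}P_i\big(|\langle g_\theta-\mu_i,w\rangle|>\gamma\rho\big)\le\exp(-h).\tag{4}
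$$

For example, if knockoff gradients are sub-Gaussian with variance proxy $1/d$, it suffices that $\rho^2d\gg B/N+\log N$.

**Theorem 2.** *Under Assumptions 1–4 and (3), GKD satisfies*

$$
\mathrm{Power}\ge1-\frac{r\kappa}{a^2}-o(1).
$$

*In particular, $\mathrm{Power}\to1$ if $r=0$.*

Taking $a$ close to $\sqrt\kappa$ and $L$ large brings the two bounds arbitrarily close to $\rho(1-r)$ and $1-r$. The separation behind them also survives an imperfect paraphraser.

**Corollary 1.** *In either theorem, let $X_i$ instead have any law $P_i'\le\Gamma P_i$, with $\Gamma$ fixed and knockoffs still drawn from $P_i$. For fixed $\delta>0$, the set $\{j:W_j\ge\delta\}$ contains $o_P(k)$ non-training texts. Its power is at least the stated bound minus $\delta$.*

We now turn to the limits on all detectors.

**Theorem 3.** *Let $N$ be even, let $\rho^2\min(N,D)\gg\log N$, and fix $r\in[0,1)$. Consider any detector with $\mathrm{FDR}\le q$ under Assumption 1. It may know $\theta$, the loss, the training algorithm, $N$, $\rho$ and every $P_i$, and it may use unlimited computation. For each statement below, there is a sequence of instances with $|\mathcal C|=2N$ and $\kappa=1$ on which it holds.*

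1. *Assumptions 1–4 hold and $\mathrm{Power}\le1-r+2q+o(1)$.*
2. *Assumptions 1–3 hold and $\mathrm{Power}\le\rho(1-r)+2q+o(1)$.*
3. *If $\rho\le1/2$ and $D\ll N/\rho$: Assumptions 1–4 hold, $e=0$ with probability tending to one, and $\mathrm{Power}\le2q+o(1)$.*

Under the growth condition of Theorem 3, the best worst-case power is therefore as follows, with $N\to\infty$ and then $q\to0$.

| | $D\ll N/\rho$ and $\rho\le1/2$ | $D\gg N/\rho$ |
|---|---|---|
| Assumptions 1–3 | $0$ | $\rho(1-r)$ |
| Assumptions 1–4 | $0$ | $1-r$ |

## 5 Examples

**A deep network with a converged last layer.** Let text $i$ consist of a fixed prompt and a response $y_i=\bar y_i+\epsilon_i\in\mathbb R^d$, with $\epsilon_i$ uniform on $\{\pm d^{-1/2}\}^d$. The model predicts $H\phi_i$ under squared loss. The unit vector $\phi_i$ is computed from the prompt by an arbitrary network, trained on the same data.

Suppose that $\|H\phi_i-\bar y_i\|\le R$ for a constant $R$, and that $|\mathcal C|^{-1}\sum_i\phi_i\phi_i^\top\preceq\lambda I$. Use the last-layer gradient $g=(H\phi_i-y_i)\phi_i^\top/(1+R)$. Then

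$$g-\mu_i=-\epsilon_i\phi_i^\top/(1+R).$$

As $d\to\infty$, parts 1–3 of Assumption 3 hold with $\kappa=(1+R)^{-2}$ and $D=d/\lambda$. Hoeffding's inequality gives (4) with $h=\gamma^2\rho^2d/2-\log2$. Under Assumptions 1 and 2 and the tuning (3), the power therefore tends to one whenever

$$
\|e\|^2=o_P(N),\qquad d/\lambda\gg N/\rho,\qquad \rho^2d\gg B/N+\log N .
$$

The inner layers need not have converged.

**Access to logits only.** Suppose an LLM computes its next-token distribution as $p_t=\operatorname{softmax}(H\phi_t)$, where $H$ is used nowhere else in the network. Let $\mathbf 1_{x_t}$ be the one-hot vector of token $t$, and let $Q$ be the matrix that subtracts the mean coordinate. Then $Q\log p_t=QH\phi_t$. For the log loss $\ell$,

$$
\sum_t(p_t-\mathbf 1_{x_t})(Q\log p_t)^\top=(\nabla_H\ell)\,(QH)^\top .
$$

The left side uses only the full output distributions, and the right side is a linear image of the gradient. GKD can thus run on logits alone, a direction proposed by Hu et al. (2025). The power theorems apply when a rescaling of this feature satisfies their assumptions.

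**Gradient norms can miss everything.** Take the construction for Theorem 3(3), but with $\rho$ fixed and $D=N^{2}$. Every gradient has norm one, so every KTD statistic is zero. By Theorem 2, the power of GKD tends to one.

## 6 Conclusion

Under our sampling, dimension and capacity conditions, the fraction of training texts that a learner can hide from FDR-controlled detection is set by its residual gradient. Without the capacity condition, the guaranteed power is smaller by exactly the sampling rate $\rho$. One knockoff statistic approaches both limits.

## 7 Limitations

Finite-sample FDR control needs exact knockoffs, independent texts, and a training set chosen independently of the wordings. The power results are asymptotic and need a random sample of candidates, so they do not cover a hand-picked collection. They say nothing when $r\ge1$, which may well be the case in single-pass pre-training. The dimension and capacity conditions become demanding when $\rho$ is small. We have run no experiments and have not measured $r$ or $D$ for deployed LLMs.

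## A Appendix

### A.1 The Proof of Proposition 1

Swapping $X_j$ with $\tilde X_j$, with $\theta$ held fixed, changes no center $c_i$, no space $E_f$ and no objective in (1). It therefore changes no $M_f$. So it negates $W_j$ and fixes every other statistic.

By Assumption 1, swapping any set of non-training candidates with their knockoffs leaves $\theta$ unchanged and preserves the joint law. Condition on the candidate set, on all $|W_j|$, and on the signs for the training candidates. The signs of the nonzero non-training statistics are then independent fair coins. Under this property, rule (2) has $\mathrm{FDR}\le q$ (Barber & Candès, 2015; Candès et al., 2018, Theorem 3.4). ∎

### A.2 Three Lemmas

The first lemma reduces approximate stationarity to a statement about individual texts. Its proof is a matching pursuit argument (Mallat & Zhang, 1993).

**Lemma 1.** *Let $\|g_i\|\le1$ for $i\in\mathcal T$, let $e=\sum_ig_i$, and let $0<a'<a\le1$. Suppose that for each $j$ in a set $J\subset\mathcal T$ there is a unit vector $v_j$ with $\langle v_j,g_j\rangle>a$. Then there is $U\subset J$ with $|U|\le\|e\|^2/a'^2$ and the following property. Put $b_i=g_i-a'v_i$ for $i\in U$ and $b_i=g_i$ otherwise. Then*

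$$
\|b_i\|\le2,\qquad\Big\|\sum_ib_i\Big\|\le\|e\|,\qquad\sum_{i\ne j}\langle v_j,b_i\rangle<-(a-a')\quad\text{for all }j\in J\setminus U .
$$

*Proof.* Start with $U=\emptyset$ and $y=e$. While some $j\in J\setminus U$ has $\langle v_j,y\rangle>a'$, add $j$ to $U$ and replace $y$ by $y-a'v_j$. Each step lowers $\|y\|^2$ by $2a'\langle v_j,y\rangle-a'^2>a'^2$. This gives the bounds on $|U|$ and on $y=\sum_ib_i$. At termination, each $j\in J\setminus U$ has $b_j=g_j$ and $\langle v_j,y-g_j\rangle<a'-a$. ∎

**Lemma 2.** *Let $\alpha_i$ be finitely many reals with $|\sum_i\alpha_i|\ge\Delta>0$, and let $\xi_i$ be independent Bernoulli($p$) variables with $p>0$. For $K\ge2$, put $\tau=p\Delta/K$ and*

$$
\Psi=\Big(\sum_i\xi_i\alpha_i\Big)^2+\sum_i\xi_i\alpha_i^2 .
$$

*If $\max_i|\alpha_i|\le\tau$, then $\mathbb P(\Psi>\tau^2)\ge1-4/K$. Otherwise $\mathbb P(\Psi>\tau^2)\ge p$.*

*Proof.* If some $|\alpha_i|>\tau$, then $\xi_i=1$ implies $\Psi>\tau^2$. Now suppose all $|\alpha_i|\le\tau$, and let $A=p\sum_i\alpha_i^2$.

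Suppose first that $A\ge K\tau^2$. The sum $\sum_i\xi_i\alpha_i^2$ has mean $A$ and variance at most $\tau^2A$. By Chebyshev's inequality, it is at most $\tau^2$ with probability at most $\tau^2A/(A/2)^2\le4/K$.

Suppose instead that $A<K\tau^2$. The sum $\sum_i\xi_i\alpha_i$ has variance at most $A$ and mean of absolute value at least $K\tau$. It lies in $[-\tau,\tau]$ with probability at most $K/(K-1)^2\le4/K$. ∎

The last lemma limits overfitting in (1). It uses the Gaussian argument behind the little Grothendieck inequality.

**Lemma 3.** *Let $Y_j$ be finitely many independent, square-integrable random vectors in a Euclidean space. Then*

$$
\mathbb E\sup_{M\succeq0,\ \operatorname{tr}M\le1}\sum_j\sqrt{Y_j^\top MY_j}\ \le\ \sqrt{\frac\pi2}\left[\sup_{\|w\|\le1}\sum_j\mathbb E|\langle Y_j,w\rangle|+2\Big(\sum_j\mathbb E\|Y_j\|^2\Big)^{1/2}\right].
$$

*Proof.* For $G\sim\mathcal N(0,M)$ we have $\sqrt{y^\top My}=\sqrt{\pi/2}\,\mathbb E|\langle y,G\rangle|$ and $\mathbb E\|G\|\le1$. So the supremum over $M$ is at most $\sqrt{\pi/2}\,\sup_{\|w\|\le1}\sum_j|\langle Y_j,w\rangle|$.

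Let $\sigma_j$ be independent random signs. Symmetrization and the contraction principle for the 1-Lipschitz map $t\mapsto|t|$ (Ledoux & Talagrand, 1991) give

$$
\mathbb E\sup_{w}\sum_j\big(|\langle Y_j,w\rangle|-\mathbb E|\langle Y_j,w\rangle|\big)\le2\,\mathbb E\sup_w\sum_j\sigma_j|\langle Y_j,w\rangle|\le2\,\mathbb E\Big\|\sum_j\sigma_jY_j\Big\|.
$$

The last expectation is at most $(\sum_j\mathbb E\|Y_j\|^2)^{1/2}$. ∎

### A.3 The Proof of Theorem 1

For the analysis, draw knockoffs and define $c_i,u_i,\tilde u_i$ for all $i\in\mathcal C$. Give each text an independent label $F_i$. It equals $0$, meaning not a candidate, with probability $1-\rho$. It equals each fold $f\in[L]$ with probability $\rho/L$. The labels are independent of the texts, the knockoffs and $\theta$. We may ignore the event of probability $o(1)$ on which Assumption 3 fails.

**Step 1: knockoffs and non-training texts have small total score.** Define

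$$
\zeta=\sum_{f=1}^L\ \sup_{M\in\mathcal M_f}\Big[\sum_{j:F_j=f}z_j(\tilde u_j;M)+\sum_{j\notin\mathcal T:F_j=f}z_j(u_j;M)\Big].
$$

We claim that $\zeta=o_P(k)$. Condition on a $\theta$ that satisfies parts 1–3 of Assumption 3. For $j\notin\mathcal T$, the text $X_j$ is then a fresh draw from $P_j$. The same argument thus bounds both sums, and we treat the first. We use

$$
z_j(u;M)\le\mathbf 1\{u\text{ not typical for }j\}+\sqrt{u^\top Mu/T}.\tag{5}
$$

Put $d_j=g_\theta(\tilde X_j)-\mu_j$. Suppose that $\|d_j\|^2\ge\kappa-\eta$, $|\langle d_j,\mu_j\rangle|\le\eta$ and $\|c_j-\mu_j\|\le m^{-1/4}$. Then

$$
\big|\|\tilde u_j\|-\|d_j\|\big|\le m^{-1/4},\qquad\langle\tilde u_j,\tilde u_j+c_j\rangle\ge\|d_j\|^2-\eta-m^{-1/4}.
$$

Since $a<\sqrt\kappa$, the vector $\tilde u_j$ is typical once $N$ is large. Also $\mathbb E\|c_j-\mu_j\|^2\le1/m$. Hence the indicators in (5) have expected total at most $Ck(\eta+m^{-1/2})=o(k)$ over all candidates.

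For the second term in (5), fix $f$. Condition further on the set of candidates outside fold $f$, and on their texts and knockoffs. This fixes $E_f$, and we let $\Pi$ be the projection onto it. Each remaining text is in fold $f$ independently with probability

$$\frac{\rho/L}{1-\rho+\rho/L}\le\rho .$$

For these texts, the vectors $Y_j=\mathbf 1\{F_j=f\}\Pi\tilde u_j$ are independent. Since $\mathbb E\,\tilde u_j\tilde u_j^\top=(1+1/m)\Sigma_j$, every unit $w$ satisfies $\sum_j\mathbb E\langle Y_j,w\rangle^2\le2Ck/D$. Cauchy–Schwarz and a sum over a basis of $E_f$ give

$$
\sum_j\mathbb E|\langle Y_j,w\rangle|\le\sqrt{Ck}\sqrt{2Ck/D},\qquad\sum_j\mathbb E\|Y_j\|^2\le2Ck\dim(E_f)/D .
$$

Moreover $\mathbb E\dim E_f\le3Ck$. By Lemma 3, the second terms in (5) contribute $O(k/\sqrt{DT})=o(k)$ in expectation, including the supremum over $M$. This proves the claim.

**Step 2: most training gradients are balanced by the others.** For Steps 2 and 3, condition instead on $\theta$, all texts and all knockoffs. Only the labels remain random. Let $J$ be the set of $j\in\mathcal T$ for which $u_j$ is typical, and put $v_j=u_j/\|u_j\|$. Fix $a'\in(0,a)$ and apply Lemma 1. Since $\|u_j\|>a$ on $J$, we obtain, with $\Delta=a(a-a')$,

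$$
|U|\le\frac{(r+\eta)\kappa N}{a'^2},\qquad\sum_{i\in\mathcal T\setminus\{j\}}\langle u_j,b_i\rangle\le-\Delta\quad(j\in J\setminus U).\tag{6}
$$

Also $\|\sum_ib_i\|^2\le\|e\|^2\le N$ for large $N$.

**Step 3: a feasible matrix with high training scores.** Fix $K\ge4L$, and set $\rho'=(1-1/L)\rho$ and $\tau=\rho'\Delta/K$. For fold $f$ and $i\in\mathcal T$, put $\xi_i=\mathbf 1\{F_i\notin\{0,f\}\}$. These are independent Bernoulli($\rho'$) variables. Define

$$
V_f=\sum_{i\in\mathcal T}\xi_ib_i,\qquad A_f=V_fV_f^\top+\sum_{i\in\mathcal T}\xi_ib_ib_i^\top .
$$

Each $b_i$ lies in the span of $g_i$ and $c_i$, so the range of $A_f$ lies in $E_f$. Furthermore,

$$\mathbb E\operatorname{tr}A_f\le\rho^2N+4k+4k\le9k .$$

Condition (3) gives $\tau^2/T\gg k$. So with probability tending to one, $M_f^*=(T/\tau^2)A_f$ belongs to $\mathcal M_f$ for every $f$.

Call a training candidate $j$ in fold $f$ *exposed* if $j\notin J$ or $u_j^\top A_fu_j>\tau^2$. An exposed candidate has $z_j(u_j;M_f^*)=1$. Let $s^*$ be the number of exposed candidates.

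Call $j\in J\setminus U$ *paired* if $|\langle u_j,b_i\rangle|>\tau$ for some $i\in\mathcal T\setminus\{j\}$, and let $N_{\rm pair}$ count the paired texts. Given $F_j=f$, we have $\xi_j=0$, and $u_j^\top A_fu_j$ is the variable $\Psi$ of Lemma 2 with $\alpha_i=\langle u_j,b_i\rangle$, $i\ne j$.

By (6) and Lemma 2, a candidate in $J\setminus U$ is exposed with probability at least $\rho'$ if it is paired. If it is not paired, the probability is at least $1-4/K\ge\rho'$. Consequently, conditionally on the data,

$$
\frac{\mathbb E s^*}{k}\ \ge\ \max\Big\{\rho'\Big(1-\frac{|U|}N\Big),\ \ 1-\frac{|U|+N_{\rm pair}}N-\frac4K\Big\}.\tag{7}
$$

**Step 4: the filter reports essentially $s^*$ training texts.** When every $M_f^*$ is feasible, the optimal values in (1) sum to at least $s^*$. Knockoffs and non-training texts contribute at most $\zeta$ to this sum. Hence $\sum_{j\in\mathcal D_{\rm train}}W_j\ge s^*-2\zeta$. Fix $\delta>0$. Since scores lie in $[0,1]$,

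$$
s_\delta:=|\{j\in\mathcal D_{\rm train}:W_j\ge\delta\}|\ge s^*-2\zeta-\delta|\mathcal D_{\rm train}|,\qquad|\{j:W_j\le-\delta\}|\le\zeta/\delta.\tag{8}
$$

By Step 1, $1+\zeta/\delta\le q\delta k$ with probability tending to one. On this event, if $s_\delta\ge\delta k$, then (2) holds at $t=\delta$, and so also at the least $|W_j|$ that is at least $\delta$. Every $j$ with $W_j\ge\delta$ is then reported. Whether or not $s_\delta\ge\delta k$, we get

$$|\hat{\mathcal S}\cap\mathcal D_{\rm train}|\ge s_\delta-\delta k .$$

Now $s^*\le|\mathcal D_{\rm train}|$, and $|\mathcal D_{\rm train}|/k\to1$ in $L^1$. Since $\delta$ is arbitrary,

$$
\mathrm{Power}\ge\mathbb Es^*/k-o(1).\tag{9}
$$

Combine (6), the first bound in (7), and (9), and let $a'\uparrow a$. ∎

### A.4 The Proofs of Theorem 2 and Corollary 1

**Theorem 2.** It suffices to show that $N_{\rm pair}=o_P(N)$ for fixed $a'$ and $K$. The theorem then follows from (6), the second bound in (7), and (9), by letting $K\to\infty$ and $a'\uparrow a$.

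Put $\gamma=(1-1/L)\Delta/(4K)$, so that $\tau=4\gamma\rho$. Define $v_i=u_i/\|u_i\|$ for all $i\in\mathcal T$, with $v_i=0$ if $u_i=0$. Say that $j$ *links to* $i\ne j$ if

$$
\max\{|\langle u_j,g_i\rangle|,\ |\langle u_j,v_i\rangle|\}>2\gamma\rho .
$$

Since $a'\le1$, every paired text links to some other training text.

Fix a deterministic parameter value $\vartheta$ that satisfies (4) and the boundedness condition, and compute all vectors at $\vartheta$. The blocks formed by one text and its knockoffs are independent. For a fixed $w$ with $\|w\|\le1$, the event $|\langle u_j,w\rangle|>2\gamma\rho$ forces one of the $m+1$ gradients that form $u_j$ to deviate from $\mu_j$ by more than $\gamma\rho$ along $w$. So, given block $i$, text $j$ links to $i$ with probability at most $2(m+1)\exp(-h)$.

Suppose that at least $4s$ texts $j$ link to some $\iota(j)\ne j$. Color $\mathcal T$ red and blue uniformly at random. Each such $j$ is red with $\iota(j)$ blue with probability $1/4$. Hence there is a set $J'$ of $s$ linking texts with $\iota(J')\cap J'=\emptyset$.

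For a fixed $J'$ and a fixed map $\iota$ on $J'$, the $s$ link events are independent given the blocks outside $J'$. There are at most $N^{2s}$ choices of $(J',\iota)$ and at most $\exp(B)$ choices of $\vartheta$. So the probability that any such $\vartheta$ has $4s$ or more linking texts is at most

$$
\exp(B)\,\big[2(m+1)N^2\exp(-h)\big]^s .
$$

Take $s=\lceil\varepsilon N\rceil$ with $\varepsilon>0$ fixed. The bound tends to zero because $m\le N$ and $h\gg B/N+\log N$. The trained $\theta$ is one of these values $\vartheta$ with probability tending to one. Thus $N_{\rm pair}=o_P(N)$. ∎

**Corollary 1.** The law of the original texts is used only in Step 1 and in the link bound above. In both places it enters through upper bounds on probabilities and second moments for one text at a time. Under $P_i'\le\Gamma P_i$, each such bound grows by at most the constant factor $\Gamma$. So $\zeta=o_P(k)$ still holds, and so does $N_{\rm pair}=o_P(N)$ under Assumption 4. At most $\zeta/\delta$ non-training texts have $W_j\ge\delta$. The power bound follows from (6), (7) and (8). ∎

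### A.5 The Proof of Theorem 3

**Common setup.** Let $\mathcal C=[2N]$. Text $i$ consists of its index and a wording $X_i$ that is uniform on $\{\pm D^{-1/2}\}^D$. Choose $\mathcal T$ uniformly among the $N$-subsets. We bound the average power, so the bound also holds for some fixed $\mathcal T$. Knockoffs are part of the detector's own randomness.

We use three facts.

* Hoeffding's inequality gives $\mathbb P(|\langle X_i,w\rangle|>\gamma\rho)\le2\exp(-\gamma^2\rho^2D/2)$ for $\|w\|\le1$. Suppose that $g_\theta-\mu_i$ is obtained from $X_i$ by changing signs and shrinking, and that $B=O(D\log N)$. Then the growth condition implies Assumption 4.
* Let $n_I=2\lfloor rN/2\rfloor$. The squared norm of a sum of $n_I$ independent wordings has mean $n_I$ and variance at most $2n_I^2/D$. It therefore equals $(r+o_P(1))N$.
* Any finite family of feature maps $g_s$ is a family of gradients. Interpolate smoothly in $s$ and take the loss $\langle\beta,g_s(x)\rangle+\|\beta\|^2/2$. At $\beta=0$, its gradient in $(s,\beta)$ is $(0,g_s(x))$.

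Choose $j$ uniformly from $\mathcal D_{\rm train}$ and $j'$ uniformly from $\mathcal D_{\text{non-train}}$. Both sets are nonempty with probability tending to one, and $|\mathcal D_{\rm total}|/|\mathcal D_{\text{non-train}}|\to2$ in probability. Hence

$$
\mathrm{Power}=\mathbb P(j\in\hat{\mathcal S})+o(1),\qquad\mathbb P(j'\in\hat{\mathcal S})\le2\,\mathrm{FDR}+o(1)\le2q+o(1).
$$

The *role* of an index consists of its training status, its candidate status, and any further status assigned by the trainer below. The law of the roles is invariant under permutations of the indices.

Suppose that, on an event $\mathcal H$ determined by the role of $j$, exchanging the roles of $j$ and $j'$ changes the conditional law of the detector's input by $o(1)$ in total variation, on average. Then $\mathbb P(j\in\hat{\mathcal S},\mathcal H)\le\mathbb P(j'\in\hat{\mathcal S})+o(1)$, and so

$$
\mathrm{Power}\le\mathbb P(\mathcal H^c)+2q+o(1).\tag{10}
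$$

**Part 1: ignoring some texts.** Use the loss $\|\theta-x\|^2/2$. The trainer picks a random $I\subset\mathcal T$ of size $n_I$ and returns

$$\theta=N^{-1}\sum_{i\in\mathcal T\setminus I}X_i .$$

Take $g_\theta(x)=(\theta-x)/(1+\|\theta\|)$. Since $\mathbb E\|\theta\|^2\le1/N$, parts 1–3 of Assumption 3 hold with $\kappa=1$. Part 4 holds because $e=-\sum_{i\in I}X_i/(1+\|\theta\|)$. The model takes at most $(N+1)^D$ values, so Assumption 4 holds.

Let $\mathcal H=\{j\in I\}$. On this event neither $X_j$ nor $X_{j'}$ affects $\theta$, so the exchange does not change the law of the input. Since $\mathbb P(\mathcal H)\to r$, (10) gives the claim.

**Part 2: canceling in pairs.** The model is a list of masks $\theta_i\in\{\pm1\}^D$, $i\in\mathcal C$. The gradient of wording $x$ at index $i$ is the coordinatewise product $\theta_i\odot x$. For every $\theta$ it has norm one, mean zero and covariance $I/D$.

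The trainer picks $I$ as in Part 1 and splits $\mathcal T\setminus I$ into random ordered pairs $(i,i')$. It draws all masks independently and uniformly, except that it sets each $\theta_{i'}$ so that $g_{i'}=-g_i$. Then $e=\sum_{i\in I}g_i$, and Assumption 3 holds.

The masks act as one-time pads. For each pair, the map $(\theta_i,X_i,X_{i'})\mapsto(\theta_i,\theta_{i'},g_i)$ is a bijection. So, given the roles, $\theta$ is uniform and independent of the gradients. The detector's input is a function of $\theta$ and the candidates' indexed gradients. These gradients are independent and uniform, except that two candidates who are partners have opposite gradients.

Let $\mathcal H$ be the event that $j\in I$ or that the partner of $j$ is not a candidate. On $\mathcal H$, the exchange does not change the law of the input. Since $\mathbb P(\mathcal H^c)=\rho(1-r)+o(1)$, (10) gives the claim.

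**Part 3: low dimension.** This construction is a form of quiet planting (Krzakala & Zdeborová, 2009). The loss contains a public table of independent uniform signs $\omega(l,s,i)$, for $l\in[D]$, $s\in[N^6]$ and $i\in\mathcal C$. The model is $\theta=(s_1,\dots,s_D)$. Coordinate $l$ of the gradient of wording $x$ at index $i$ is $\omega(l,s_l,i)\,x_l$. Here $B=6D\log N$. Parts 1–3 of Assumption 3, and Assumption 4, hold for every table.

Call $s$ *balanced for $l$* if $\sum_{i\in\mathcal T}\omega(l,s,i)X_{i,l}=0$. The number $Z_l$ of balanced values is Binomial$(N^6,p)$, where

$$p=2^{-N}\binom N{N/2}\ge\frac1{N+1}.$$

The trainer picks $s_l$ uniformly among the balanced values, and arbitrarily if there is none. Since $D\le N^2$ for large $N$, we have $e=0$ with probability tending to one. By Markov's inequality, this remains true conditionally on $(\mathcal T,\omega)$, outside a set of probability $o(1)$. It therefore suffices to bound the power averaged over $(\mathcal T,\omega)$.

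Given the roles, compare the true law of $(X,\omega,\theta)$ with the *planted* law, which is the uniform law conditioned on every $s_l$ being balanced. The coordinates $l$ are independent under both laws. On the event that $s_l$ is balanced, the two densities of coordinate $l$ relative to the uniform law are $N^6/Z_l$ and $1/p$. The total variation distance is thus at most

$$
\sum_{l=1}^D\mathbb E\Big|\frac{Z_l}{N^6p}-1\Big|\le D\,(N^6p)^{-1/2}\to0 .
$$

We may therefore work under the planted law. There, $(\omega,\theta)$ is uniform and independent of the gradients. The coordinates of the gradients are independent. In each coordinate, the signs form a uniform balanced vector on $\mathcal T$ and are independent fair signs outside $\mathcal T$.

Let $t=|\mathcal D_{\rm train}|-1$. Because $\rho\le1/2$, we have $t\le3N/4$ with probability tending to one. Let $S_l$ be the sum of the signs in coordinate $l$ over the training candidates other than $j$. These signs are negatively correlated, so $\mathbb ES_l^2\le t$.

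Given the gradients of the other candidates, the signs of $g_j$ are independent with means $-S_l/(N-t)$. A sign with mean $b$ has Kullback–Leibler divergence at most $b^2$ from a fair sign. So the law of the candidates' gradients has divergence at most

$$
\frac{Dt}{(N-t)^2}\le\frac{16Dt}{N^2}=O_P(\rho D/N)=o_P(1)
$$

from the law in which $g_j$ is replaced by an independent uniform vector. The latter law is symmetric in $j$ and $j'$. By Pinsker's inequality, the exchange changes the law of the input by $o(1)$ in total variation, on average. Applying (10) with $\mathcal H$ the whole space proves the claim. ∎
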